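# Pointwise asymptotics for local least-squares image denoising with total variation regularization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the asymptotic distribution of an image estimate which combines a kernel-weighted least-squares distance with the isotropic total variation penalty. For a window of one pixel, it is the estimate of Rudin, Osher and Fatemi. We consider $N$ pixels, i.i.d. errors with an exponential moment, and a point near which the image is smooth with nonvanishing gradient. The regularization parameter $\lambda$ lies between $N^{-1/2+c}$ and $O(N^{-2/7})$. If the bandwidth is of smaller order than $N^{-1/3}\lambda^{-1/6}$, the error is a curvature bias plus a random term of exactly that order. Its limit law is not normal and, up to scale, does not depend on the image, the kernel or the error distribution. Unless the number of pixels in the window grows like a power of $N$, we exclude a null set of gradient directions. As applications, we obtain the exact asymptotic mean-square error and confidence intervals.

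## 1 Introduction

A noisy image is observed at the $N=n^2$ points $z_1,\dots,z_N$ of a square grid with mesh $1/n$ in the unit square,

$$f_j=\mu(z_j)+\varepsilon_j,\quad j=1,\dots,N. \tag{1}$$

The errors are i.i.d. with mean 0 and variance $\sigma^2>0$. Mrázek et al. [14] showed that many denoising methods minimize the sum of a localized data term and a smoothness term. Franke et al. [6] began the statistical analysis of this family, for curves and with quadratic penalizers in both terms. Their estimate is linear in the data. Under their rate conditions it behaves like a shifted Priestley-Chao estimate and is asymptotically normal.

The family was designed, however, for images and for penalizers which preserve edges. We treat its best-known member of that kind. If the smoothness term penalizes absolute differences in a shrinking radial window, it becomes the isotropic total variation. This leads to the target function

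$$Q(u)=\frac1{2N}\sum_{j=1}^N\int (u(z)-f_j)^2K_h(z-z_j)\,dz+\lambda\int|Du|, \tag{2}$$

which is minimized over functions $u$ of bounded variation on $(0,1)^2$. Here $K_h(z)=h^{-2}K(z/h)$, and $h=m/n$ for an integer $m\ge1$. If $K$ is the indicator of $[-\frac12,\frac12]^2$ and $m=1$, then (2) is the functional of Rudin, Osher and Fatemi (ROF) [19] for the pixelwise constant data.

Fix an interior point $z_0$ near which $\mu$ has Hölder continuous second derivatives. Suppose that $a=|\nabla\mu(z_0)|>0$, and let $\kappa=\operatorname{div}(\nabla\mu/|\nabla\mu|)(z_0)$ be the curvature of the level line. Our main result, Theorem 3.1, implies

$$\frac{u(z_0)-\mu(z_0)-\lambda\kappa}{r_N}\to_d Z_0,\qquad r_N=\sigma^{2/3}a^{1/2}N^{-1/3}\lambda^{-1/6}, \tag{3}$$

with convergence of all moments. We need errors with an exponential moment, a kernel as in (A1) below, $N^{-1/2+c}\le\lambda=O(N^{-2/7})$ and $h=o(r_N)$. Unless $m$ grows like a power of $N$, the slope of $\nabla\mu(z_0)$ must be irrational and not a Liouville number. In particular, (3) holds for the ROF estimate for almost every gradient direction.

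The law of $Z_0$ is universal. It is symmetric, has a density, and has tails bounded by $Ce^{-c|x|^3}$, so it is not normal. Bandwidths of exact order $r_N$ give a family of limit laws which connects $Z_0$ with the normal distribution.

The rate comes from the level lines of $u$. Displace such a line by $\delta$ over a length $\ell$. This costs about $\lambda\delta^2/\ell$ in the penalty and $a\delta^2\ell$ in the fit, and it can gain $\sigma(\ell\delta/N)^{1/2}$ from the noise. The three amounts agree for

$$\ell=(\lambda/a)^{1/2},\qquad \delta=r_N/a. \tag{4}$$

Accordingly, $Z_0$ is the height at 0 of a curve which formally minimizes $\frac12\int(\varphi'^2+\varphi^2)$ minus the integral of white noise under its graph.

For total variation estimates in one dimension, pointwise limit distributions were discussed by Mammen and van de Geer [13]. Ghoshal et al. [7] recently found the limit in flat regions, and Ota et al. [15] constructed confidence intervals. In two dimensions there are risk bounds and elementwise error bounds for the anisotropic grid penalty (compare [3], [9], [20]). We know of no earlier pointwise limit distribution for total variation denoising of images. Our results concern the exact minimizer of (2), and they do not cover points on edges or critical points of $\mu$.

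Section 2 constructs the limit variables. A lattice version of the variational problem in that section was studied by Otto et al. [16], who prove tightness of its minimizers, and by Dembin et al. [5], both building on [4]. We take from these papers the combination of shear invariance with concentration, and from [16] the counting of rounded curves scale by scale. The comparison of extremal constants in Proposition 1 follows an idea of Gwynne and Miller [8]. Section 3 reduces the estimate to the limit problem. Its geometric step is related to the regularity theory of Ried and Wagner [18]. Section 4 contains the statistical consequences.

## 2 The limit distribution

Throughout, $C$ and $c$ denote positive constants which may change from line to line, and $|X|_p$ is the $L^p$-norm of a random variable $X$.

Let $W$ be Gaussian white noise on $\mathbb R^2$. Let $k$ be a symmetric, Lipschitz continuous probability density with compact support and distribution function $\bar k$, and put $k_\eta(y)=k(y/\eta)/\eta$ for $\eta>0$. For $I=[x_0,x_1]$ and $\varphi\in H^1(I)$, we define

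$$J_\varphi(x,y)=1_I(x)\Big\{\bar k\Big(\frac{\varphi(x)-y}{\eta}\Big)-1_{y<0}\Big\},\quad W_\eta(\varphi)=W(J_\varphi),\quad A(\varphi)=\frac12\int_I\varphi'^2-W_\eta(\varphi).$$

We call $A$ the action. Note that

$$\|J_\varphi-J_\psi\|_{L^2}^2\le\int_I|\varphi-\psi|,\qquad \|J_\varphi\|_{L^2}^2\le\int_I|\varphi|+C\eta|I|. \tag{5}$$

Let $B(x,y)=\int_0^x\int k_\eta(y-y')\,W(dx',dy')$, in its continuous version. The stochastic Fubini theorem gives

$$W_\eta(\varphi)=W_\eta(0)+\int_0^{\varphi(x_1)}B(x_1,y)\,dy-\int_0^{\varphi(x_0)}B(x_0,y)\,dy-\int_IB(x,\varphi(x))\varphi'(x)\,dx. \tag{6}$$

We use (6) to define $W_\eta$ for all $\varphi$ simultaneously. It is then weakly sequentially continuous on $H^1(I)$. The action is additive over subintervals and satisfies $A(\varphi\vee\psi)+A(\varphi\wedge\psi)=A(\varphi)+A(\psi)$. As the Gaussian field $B$ is stationary in $y$, the supremum of $|B(x,y)|/(1+|y|)^{1/2}$ over $I\times\mathbb R$ has all moments. Hence

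$$|W_\eta(\varphi)-W_\eta(0)|\le R_\eta\,(1+\|\varphi\|_{H^1})^{3/2}, \tag{7}$$

where, for fixed $I$ and $\eta_0>0$, each moment of $R_\eta$ is bounded uniformly in $\eta\ge\eta_0$.

For $\omega\in\{0,1\}$, let $\langle\varphi,\psi\rangle=\int_I(\varphi'\psi'+\omega\varphi\psi)$ and $\|\varphi\|^2=\langle\varphi,\varphi\rangle$. Given a deterministic $w\in H^1(I)$, we consider

$$F_w(\varphi)=\tfrac12\|\varphi-w\|^2-W_\eta(\varphi),\qquad \varphi\in w+H_0^1(I).$$

By (7), minimizers exist, and their norms have all moments. For $\omega=0$ and affine $w$, they minimize $A$ with the end values of $w$. We shall use five tools.

*Shear.* The image $W^w$ of $W$ under $(x,y)\mapsto(x,y-w(x))$ is again a white noise, and

$$W_\eta(\varphi+w)=W^w_\eta(\varphi)+W\big(1_I(x)\{1_{y<w(x)}-1_{y<0}\}\big). \tag{8}$$

The last term is centered and does not depend on $\varphi$, $\eta$ or $k$. For $g\in H_0^1(I)$, put $G(\tau)=\min_\varphi\{F_0(\varphi)-\tau\langle\varphi,g\rangle\}$. By (8), $\mathrm EG(\tau)=\mathrm EG(0)-\tau^2\|g\|^2/2$. The concave function $G$ is therefore almost surely differentiable at 0, and all minimizers of $F_0$ have the same product with $g$. Using countably many $g$, we see that $F_0$, and hence $F_w$, has an almost surely unique minimizer $\varphi_w$. The curves $\varphi_w-w$, $\varphi_0$ and $-\varphi_0$ have the same law. Moreover,

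$$\tau\langle\varphi_0,g\rangle\le G(0)-G(\tau)\le\tau\langle\varphi_{\tau g},g\rangle. \tag{9}$$

*Scaling.* Multiplying $x$, $y$ and $\eta$ by $r$ multiplies the process $A$ by $r$, in law.

*Comparison.* Let $\varphi$ and $\psi$ minimize functionals $F$ and $\tilde F$ of the form $A(\varphi)+\int V(x,\varphi(x))dx-\tau\varphi(0)$, each for its own end values. Suppose that $F-\tilde F$ is nondecreasing and that $\varphi\le\psi$ at both ends. Then $F(\varphi\wedge\psi)+\tilde F(\varphi\vee\psi)\le F(\varphi)+\tilde F(\psi)$. So $\varphi\le\psi$ if one of the two minimizers is unique.

*Concentration.* A functional $\Phi$ of $W$ with gradient $\nabla\Phi\in L^2(\mathbb R^2)$ satisfies (compare [17])

$$|\Phi-\mathrm E\Phi|_p\le C\sqrt p\,\big|\,\|\nabla\Phi\|_{L^2}\big|_p,\qquad p\ge2. \tag{10}$$

This also holds conditionally on the noise outside a strip, with the gradient restricted to the strip. Our minima have gradient $-J_\varphi$, where $\varphi$ is the minimizer. To justify this, minimize over finitely many curves from a dense set and pass to the limit by (7).

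*Shift.* For $\xi\in L^2(\mathbb R^2)$, the Cameron-Martin formula reads

$$\mathrm E\,\Phi(W)=\mathrm E\,\Phi(W+\xi)\exp\{-W(\xi)-\tfrac12\|\xi\|_{L^2}^2\}. \tag{11}$$

In particular, probabilities which tend to 0 still do so after a fixed shift.

We first bound the minimizers uniformly in $\eta$.

**Lemma 1** *Let $\omega=0$, $I=[0,1]$, or let $\omega=1$, $I=[-T,T]$, $T\ge1$. On every subinterval of length 1, the $C^{1/4}$-norm of $\varphi_0$ has $L^p$-norm at most $Cp^{1/3}$ for all $p\ge2$, where $C$ does not depend on $\eta$ or $T$.*

**Proof:** Put $m_p=\sup_x|\varphi_0(x)|_p$, which is finite by (7). Let $g$ be supported in an interval $I_g$ of length at most 2, with $\|g\|\le1$. The shear by $\tau g$ only acts in $I_g\times\mathbb R$. Given the noise outside this strip, $G(0)-G(\tau)$ therefore has mean $\tau^2\|g\|^2/2$. By (5), its squared gradient in the strip is at most $\int_{I_g}|\varphi_{\tau g}-\varphi_0|$, which has $L^p$-norm at most $C(m_p+|\tau|)$. Now (9) and (10) with $\tau=\pm p^{1/3}$ give

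$$|\langle\varphi_0,g\rangle|_p\le Cp^{1/3}+Cp^{1/6}m_p^{1/2}. \tag{12}$$

We have $\varphi_0(x)=\langle\varphi_0,g_x\rangle$ for the Green function $g_x$. For $\omega=1$, $g_x$ and its derivative decay exponentially away from $x$. In both cases, a partition of unity splits $g_x$ into pieces with supports of length at most 2, whose norms have a bounded sum. Thus $m_p$ also satisfies the bound (12), and $m_p\le Cp^{1/3}$ follows.

On a unit interval, let $g_{ji}$ be the primitives of the $2^j$ normalized Haar functions of level $j$. By (12), the coefficients $c_{ji}=\int\varphi_0'g_{ji}'$ satisfy $|c_{ji}|_p\le Cp^{1/3}$. The Hölder norm is bounded by a multiple of the absolute end values plus $\sum_j2^{-j/4}\max_i|c_{ji}|$. For $p\ge8$, the maximum has $L^p$-norm at most $C2^{j/8}p^{1/3}$, which proves the assertion. ∎

Until the end of the proof of Proposition 1, we take $\omega=0$. For $\mathbf y=(y_0,y_1)$, let $e_I(\mathbf y)$ be the minimal action on $I$ with end values $\mathbf y$. If $|I|=r$, a *grid line* is an affine function $w$ on $I$ with end values in $r\mathbb Z$. Its *cell* consists of the pairs $\mathbf y$ which exceed these end values by amounts in $[0,r]$.

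**Lemma 2** *Let $e=e_{[0,1]}$, and let $\Omega(\rho)$ be its modulus of continuity on $[0,1]^2$ for the maximum norm. Then*

*i) $\sup_{\eta>0}\mathrm E\,\Omega(\rho)\to0$ for $\rho\to0$.*

*ii) $|\Omega(1)|_p\le Cp^{2/3}$ for all $\eta$, and $|e(0)-\mathrm Ee(0)|_p\le Cp^{2/3}$ for $\eta\le1$.*

**Proof:** a) By comparison, all minimizers with end values in $[0,1]$ lie between $\varphi_0$ and $\varphi_1$. They are bounded by $Y=1+\sup|\varphi_0|+\sup|\varphi_1|$, and $|Y|_p\le Cp^{1/3}$. By (5) and (10), the variables $\Omega(1)$, $e(\mathbf y)-e(0)$ and, for $\eta\le1$, $e(0)$ differ from their means by at most $Cp^{2/3}$ in $L^p$. By (8), $e(\mathbf y)-e(0)$ has mean $(y_1-y_0)^2/2$.

b) Fix $\eta_0>0$ and put $s=\sup_{\eta\ge\eta_0}\mathrm E\,\Omega(1)$, which is finite by (7). Let $\eta\ge\eta_0$, $r=2^{-j}$ and $I=[0,r]$. By shear, scaling and a), the oscillation of $e_I(\mathbf y)-(y_1-y_0)^2/(2r)$ over any cell has $L^4$-norm at most $Cr(s+1)$.

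If the left end value in $e$ moves by at most $r^2$, we may keep a minimizer on $[r,1]$ and reconnect it on $I$. This costs at most $CrY$ plus twice the largest of these oscillations among the cells meeting $[0,1]\times[-Y,Y]$. For each integer $i\ge1$, there are $O(r^{-2})$ relevant cells with $i-1\le|y_1|\le i$. We divide their oscillations by $i$ and sum the fourth powers. This bounds the largest oscillation by $CY$ times a variable with $L^4$-norm at most $Cr^{1/2}(s+1)$. The right end is treated alike, so

$$\mathrm E\,\Omega(r^2)\le Cr^{1/2}(s+1).$$

By a), the expected oscillation of $e$ on a grid of mesh $r^2$ is at most a constant $C(r)$. Hence $s\le C(r)+Cr^{1/2}(s+1)$. A small fixed $r$ gives a bound on $s$ which does not depend on $\eta_0$. Both assertions follow. ∎

By shear and scaling, every $e_I$ is therefore stochastically equicontinuous, with stochastically bounded oscillation, on compact sets and uniformly in $\eta$.

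The next lemma limits the extent to which a minimizer can select unusual parts of the noise. Let $\gamma$ minimize $A$ on $[0,R]$ with end values 0. Divide $[0,R]$ into $2^j$ intervals $I$ of length $r=2^{-j}R$, and let $w_I$ be the grid line obtained by rounding down the end values of $\gamma$ on $I$.

**Lemma 3** *Let the variables $X(I,w)$, indexed by these intervals and their grid lines, all have the law of $X$, and let $X(I,w)$ depend only on the noise in $I\times\mathbb R$. If $\mathrm P^*$ is a probability measure with $d\mathrm P^*/d\mathrm P\le e^L$, then*

$$2^{-j}\sum_I\mathrm E^*X(I,w_I)\le C_0+(3/4)^jL+\log\mathrm Ee^X,$$

*where $C_0$ does not depend on $\eta$, $R$, $j$, $X$ or $\mathrm P^*$.*

**Proof:** Let $\Gamma_j=(w_I)_I$ have law $\pi$ and Shannon entropy $\mathcal H_j$ under $\mathrm P^*$. For fixed grid lines, the variables $X(I,w)$ belonging to different intervals are independent under $\mathrm P$. Summing over the values of $\Gamma_j$, we get

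$$\mathrm E^*\Big[\pi(\Gamma_j)\exp\sum_IX(I,w_I)\Big]\le e^L(\mathrm Ee^X)^{2^j}.$$

By Jensen's inequality,

$$\sum_I\mathrm E^*X(I,w_I)\le\mathcal H_j+L+2^j\log\mathrm Ee^X. \tag{13}$$

To bound $\mathcal H_j$, put

$$Y(I,w)=1+r^{-1}\{\sup|\varphi_w-w|+\sup|\varphi_{w+r}-w-r|\}.$$

By comparison, a minimizer with end values in the cell of $w$ stays within $rY(I,w)$ of $w$. By Lemma 1, $\mathrm Ee^{Y(I,w)}\le C$. Thus $\Gamma_{j+1}$ is determined by $\Gamma_j$, one binary digit for each old node, and an integer of modulus at most $3Y(I,w_I)$ for each midpoint. An integer variable $U$ has entropy at most $C+\mathrm E^*|U|/6$. Applying (13) to $Y$, we obtain

$$\mathcal H_{j+1}+L\le\tfrac32(\mathcal H_j+L)+C2^j.$$

As $\mathcal H_0=0$, we have $\mathcal H_j+L\le(3/2)^jL+C2^j$. We insert this into (13). ∎

We can now let the smoothing vanish. Let $e_I'$ be defined like $e_I$, from the same noise, with a parameter $\eta'$ and possibly another kernel $k$. Put

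$$D_I(\mathbf y)=e'_I(\mathbf y)-e_I(\mathbf y)-\bar e\,|I|,\qquad \bar e=\mathrm E\{e'_{[0,1]}(0)-e_{[0,1]}(0)\}.$$

**Proposition 1** *If $\eta,\eta'\to0$, then $D_I\to0$ in probability, uniformly on compact sets, for every interval $I$ of length $2^{-j}$, $j\ge0$.*

**Proof:** By (8), the law of the process $D_I$ is invariant under translations of $\mathbf y$. Along $\gamma$, $e$ is additive and $e'$ is subadditive. For every partition of $[0,R]$, therefore,

$$D_{[0,R]}(0)\le\sum_ID_I(\gamma|_{\partial I}). \tag{14}$$

All lengths $r,R\le1$ below are powers of 2.

a) *Extremal constants.* Let $d(r)=\mathrm ED_{[0,r]}(0)/r$. Let $X(I,w)$ be the supremum of $D_I/r-d(r)$ over the cell of $w$. By Lemma 2, $\mathrm Ee^X\le C$ as soon as $\eta,\eta'\le r$. Lemma 3 with $R=1$, $\mathrm P^*=\mathrm P$, and (14) give $0\le d(r)+C$. Exchanging $e$ and $e'$, we get $|d(r)|\le C$.

It suffices to argue along subsequences. We may thus assume that, for each $r$, the law of $D_{[0,r]}(0)/r$ converges to a law $\nu_r$. Suppose that $\nu_R((x,\infty))>0$, and let $\mathrm P^*$ be the conditional probability given $D_{[0,R]}(0)/R>x$. Its density stays bounded. Lemma 3 with large $j$ and (14) give $x\le C$. By symmetry, the supports of all $\nu_r$ lie in a smallest compact interval $[d^-,d^+]$. It contains 0, since $\nu_1$ is centered. By stationarity and equicontinuity,

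$$d^--o_p(1)\le D_I/|I|\le d^++o_p(1)\quad\text{uniformly on compact sets.} \tag{15}$$

It remains to show $d^+=d^-$. We construct a shift which forces a minimizer through a stretch where $D$ is nearly deterministic. Fix $\epsilon>0$, and put $p_0=e^{-4(C_0+2)}$.

b) *A potential well.* Let $v(y)=\min(|y|,1)$ and $v_\eta=v*k_\eta$. Then $|v_\eta-v|\le C\eta$, and $v_\eta$ is even and nondecreasing on $[C\eta,\infty)$. For a step function $b(x)\ge0$ on $[0,1]$, the shift $\xi(x,y)=-b(x)v'(y)$ adds $\int b\,v_\eta(\varphi)$ to $A(\varphi)$. For constant $b$ and fixed $I$, we claim that

$$\Pi_I(b):=\frac1b\sup_{\mathbf y\in[0,1]^2}\ \min_{\varphi|_{\partial I}=\mathbf y}\Big\{A(\varphi)-e_I(\mathbf y)+b\int_Iv_\eta(\varphi)\Big\}\to0 \tag{16}$$

in probability for $b\to\infty$, $\eta\to0$. Indeed, divide $I$ into pieces of length $s$, and join minimizers of $A$ through the value 0 at all inner nodes. For fixed $s$, Lemmas 1 and 2 show that this curve has action $e_I(\mathbf y)+O_p(1)$, uniformly in $\mathbf y$ and $\eta$. By Lemma 1 and scaling, its integral of $v_\eta$ is bounded by a variable with mean at most $C(s+\eta)$. As $s$ is arbitrary, (16) follows.

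Let $I_0=[\frac14,\frac34]$, and let $\tilde D$ denote $D_{I_0}$ after the shift with constant depth $b_1$ on $I_0$. The shifted minimizer $\tilde\varphi$ on $I_0$ with end values 0 satisfies $\int v_\eta(\tilde\varphi)\le\Pi_{I_0}(b_1)$. It lies below every unshifted minimizer $\varphi_i$, $i\in\mathbb N$, which stays above 1, since otherwise $\tilde\varphi\wedge\varphi_i$ would be better. By Lemma 1 and symmetry, $\sup|\tilde\varphi|$ has moments bounded uniformly in $b_1$. Hence $\mathrm E\int|\tilde\varphi|\to0$, and the same holds for $\eta'$. By (5) and (10), $\operatorname{var}\tilde D(0)\to0$ for $b_1\to\infty$ and $\eta,\eta'\to0$. Put $\bar d=2\,\mathrm E\tilde D(0)$.

We now choose $b_1$, $\rho<\frac18$, $s<\frac14$, $b_2\ge b_1$ and $p_1>0$, in this order. Let $\xi$ be the shift with depth $b_1$ on $I_0$ and $b_2$ on the rest of $[0,1]$. The choices can be made such that, for all small $\eta,\eta'$, the following properties hold on an event $\mathcal G$ of probability at least $1-p_0$:

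1. $|2\tilde D(\mathbf y)-\bar d|\le\epsilon$ for $\mathbf y\in[-\rho,\rho]^2$.
2. The minimizers $\psi^\pm$ of $A+b_1\int_{I_0}v_\eta$ on $[\frac14-s,\frac34+s]$ with both end values $\pm\rho/2$ stay within $\rho/4$ of these values on the two end intervals of length $s$.
3. $\Pi_{[0,1]}(b_2)<s\rho/8$.
4. $\exp\{-W(\xi)-\frac12\|\xi\|^2_{L^2}\}\ge p_1$.

For property 1, we use the variance bound, Lemma 2 and (11). For property 2, we use Lemma 1 and (11). Property 3 follows from (16), and property 4 only requires $p_1$ to be small. The event $\mathcal G$ depends only on the noise in $[0,1]\times\mathbb R$.

c) *The effect of the well.* Consider a minimizer of $A$ on an interval containing $[0,1]$, whose values at 0 and 1 lie in $[0,1]$. Let $\tilde\gamma$ be the minimizer with the same end values after the shift $\xi$. Its unshifted action is at least the old minimum. Its shifted action is at most the old minimum plus $b_2\Pi_{[0,1]}(b_2)$. On $\mathcal G$, therefore,

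$$\int_{[0,1]\setminus I_0}v_\eta(\tilde\gamma)<s\rho/8 .$$

So both $[\frac14-s,\frac14]$ and $[\frac34,\frac34+s]$ contain a point where $|\tilde\gamma|<\rho/4$. Between these points, $\tilde\gamma\le\psi^+$. Otherwise, replacing an excursion above $\psi^+$ by $\psi^+$ would strictly decrease $A+b_1\int_{I_0}v_\eta$, by uniqueness of $\psi^+$, and would not increase $v_\eta$ outside $I_0$. Likewise $\tilde\gamma\ge\psi^-$. Hence, on $\mathcal G$,

$$|\tilde\gamma(\tfrac14)|,\ |\tilde\gamma(\tfrac34)|\le\rho,\qquad 2\tilde D(\tilde\gamma|_{\partial I_0})\le\bar d+\epsilon. \tag{17}$$

d) *Conclusion.* Choose $R$ and a Lipschitz function $0\le\zeta\le1$ such that $\zeta$ vanishes on $(-\infty,d^+-p_1\epsilon]$ and $\int\zeta\,d\nu_R>0$. Put $\Delta=D_{[0,R]}(0)/R$, and let $\mathrm P^*$ have density $\zeta(\Delta)/\mathrm E\zeta(\Delta)$. This density stays bounded for $\eta,\eta'\to0$.

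Divide $[0,R]$ as in Lemma 3. By scaling and shear, we transport $\xi$ and $\mathcal G$ to each pair $(I,w)$, and obtain $\xi_{I,w}$ and $\mathcal G_{I,w}$. The norm of the shift is preserved. The number $\bar d$ now depends on $r,\eta,\eta'$, but not on $I$ or $w$. We apply Lemma 3 to $4(C_0+2)$ times the indicator of the complement of $\mathcal G_{I,w}$. For large $j$, this gives

$$2^{-j}\sum_I\mathrm P^*(\mathcal G_{I,w_I})\ge\tfrac34 .$$

Let $I'$ be the middle half of $I$. Let $\mathcal A_{I,w}$ be the event that $|\gamma-w|\le\rho r$ at both ends of $I'$ and that $D_{I'}(\gamma|_{\partial I'})\le(\bar d+\epsilon)|I'|$. For fixed $I$, these events are disjoint because $\rho<\frac18$. Call $I$ good if one of them occurs.

If $w_I=w$ and $\mathcal G_{I,w}$ occurs for $W$, then by (17), $\mathcal A_{I,w}$ occurs for $W+\xi_{I,w}$. This shift changes $\Delta$ by at most $b_22^{-j}$. By (11) and property 4,

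$$\mathrm E\big[\zeta(\Delta);\mathcal A_{I,w}\big]\ge p_1\,\mathrm E\big[\zeta(\Delta)-\operatorname{Lip}(\zeta)b_22^{-j};\ w_I=w,\ \mathcal G_{I,w}\big].$$

We sum over $w$ and average over $I$. For all large $j$, and then small $\eta,\eta'$, the fraction of good intervals has $\mathrm P^*$-mean at least $p_1/2$. It is thus at least $p_1/4$ with $\mathrm P^*$-probability at least $p_1/4$.

Now apply (14) to the middle halves and the outer quarters of all $I$. Since $j$ is fixed and $\sup|\gamma|=O_p(1)$, (15) applies to every piece. With positive $\mathrm P^*$-probability, we get

$$d^+-p_1\epsilon\le\Delta\le d^++o(1)-\frac{p_1}{8}(d^+-\bar d-\epsilon)_+ .$$

Therefore $\bar d\ge d^+-9\epsilon-o(1)$ for every sufficiently small fixed $r$. Exchanging $e$ and $e'$, with the same $b_1$, gives $\bar d\le d^-+9\epsilon+o(1)$. So $d^+-d^-\le18\epsilon$, and $\epsilon$ was arbitrary. ∎

From now on $\omega=1$ and $I=[-T,T]$. We write $Z_{\eta,T}=\varphi_0(0)$, and $g$ denotes the Green function at 0. Thus $\langle\varphi,g\rangle=\varphi(0)$ on $H^1_0(I)$, and $0\le g\le\frac12$.

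**Theorem 2.1** *i) For each $\eta\in[0,\infty)$, there is a random variable $Z_\eta$ such that $Z_{\eta',T}\to Z_\eta$ in probability for $\eta'\to\eta$, $T\to\infty$. The variable $Z_0$ does not depend on $k$.*

*ii) $Z_\eta$ is symmetric, has an almost everywhere positive density, and satisfies $\mathrm P(|Z_\eta|>x)\le Ce^{-cx^3}$. In particular, it is not normal.*

*iii) $\sqrt\eta\,Z_\eta\to_d\mathcal N(0,\frac14\int k^2)$ for $\eta\to\infty$.*

**Proof:** a) Let $T'\ge T$ and $w(x)=T\cosh x/\cosh T$. By Lemma 1, the minimizer on $[-T',T']$ is bounded by $T$ at $\pm T$, except with probability $Ce^{-cT^3}$. It then lies between $\varphi_{-w}$ and $\varphi_w$ on $[-T,T]$, as does $\varphi_0$. Since $\mathrm E\{\varphi_w(0)-\varphi_{-w}(0)\}=2T/\cosh T$, we have

$$\mathrm E|Z_{\eta,T'}-Z_{\eta,T}|\le Ce^{-T/2}\quad\text{uniformly in }\eta. \tag{18}$$

For i), it remains to prove $Z_{\eta,T}-Z_{\eta',T}\to0$ in probability for fixed integer $T$, if $\eta,\eta'$ have a common limit. Write $G_\eta$, $G_{\eta'}$ for the two versions of $G$. We claim that, for fixed $\tau$,

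$$G_\eta(0)-G_\eta(\tau)=G_{\eta'}(0)-G_{\eta'}(\tau)+o_p(1). \tag{19}$$

If the common limit is positive, this follows from (6) and (7), because the two fields $B$ become locally uniformly close.

Let the limit be 0, with possibly different kernels. Divide $[-T,T]$ into intervals of length $r=2^{-j}$. On each of them, replace $\varphi_{\tau g}$ by a minimizer of the $\eta'$-action with the same end values. By Proposition 1, the $\eta'$-action of the new curve is at most $A(\varphi_{\tau g})+2T\bar e+o_p(1)$. The two curves differ by $O_p(r^{1/4})$ in the supremum norm, uniformly in $\eta,\eta'$. Here we use Lemma 1 and the fact that the maximum of the $O(r^{-3})$ variables $Y(I,w)$ in a bounded region is $O_p(\log(1/r))$. As $r$ is arbitrary, $G_{\eta'}(\tau)\le G_\eta(\tau)+2T\bar e+o_p(1)$. The reverse inequality follows by exchanging the roles, which proves (19).

For $\tau>0$, (9) and (19) give $Z_{\eta',T}\le\varphi_{\tau g}(0)+o_p(1)$. The difference $\varphi_{\tau g}(0)-Z_{\eta,T}$ is nonnegative by comparison, and its mean is at most $\tau/2$. Letting $\tau\to0$ and exchanging the roles proves i).

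b) Symmetry is inherited from $\varphi_0$, and the tail bound follows from Lemma 1. Given $s\in\mathbb R$, choose a smooth $w$ supported in $(-1,1)$ with $w(0)=s$, and put $q=w-w''$. Then $\varphi_w$ minimizes $F_0(\varphi)-\int q\varphi$.

The shift $\xi_L=q(x)1_{|y|\le L}$ produces the same functional on curves with $|\varphi|\le L-C\eta$ on $[-1,1]$. Both $\varphi_w$ and the shifted minimizer lie between the minimizers of $F_0(\varphi)\pm\int|q|\varphi$. By Lemma 1, they therefore coincide with probability tending to 1 for $L\to\infty$, uniformly in $T$ and bounded $\eta$.

The total variation distance of probability laws is lower semicontinuous under weak convergence. Hence the law of $Z_\eta(W+\xi_L)$ tends to that of $Z_\eta+s$ in this distance. By (11), the former law is absolutely continuous with respect to that of $Z_\eta$, and so is the latter. The null sets of the law of $Z_\eta$ are thus invariant under all translations. By Fubini's theorem, they are the Lebesgue null sets. This proves ii).

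c) By (18), we may replace $Z_\eta$ by $Z_{\eta,T}$ with $T=2\log\eta$. Let $\psi$ minimize $\frac12\|\varphi\|^2+\int B(x,0)\varphi'(x)dx$ on $H_0^1(I)$. Then $\|\psi\|=O_p(T\eta^{-1/2})$, and $\psi(0)$ is centered normal with variance $\eta^{-1}\int k^2\int g^2$, where $\int g^2\to\frac14$.

With probability tending to 1, both $\psi$ and $\varphi_0$ are bounded by $\eta^{1/8}$. In this range $B(x,y)-B(x,0)=O_p(\eta^{-5/4})$ uniformly, since $k$ is Lipschitz continuous. Comparing the two minimization problems gives

$$\|\varphi_0-\psi\|^2\le O_p(T^{1/2}\eta^{-5/4})(\|\varphi_0\|+\|\psi\|).$$

So $\varphi_0(0)-\psi(0)=o_p(\eta^{-1/2})$, and iii) follows. ∎

## 3 Asymptotic expansion

We now show that the level lines of the estimate behave like the curves of Section 2. We use $a,\kappa,r_N,\ell,\delta$ from the introduction and assume

**(A1)** a) $K$ is nonnegative, has compact support, and satisfies $K(-z)=K(z)$ and $\sum_{i\in\mathbb Z^2}K(z-i)=1$ almost everywhere.

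b) Either $K$ is Lipschitz continuous, or $K$ is the indicator of $[-\frac12,\frac12]^2$ and $\nabla\mu(z_0)$ is not parallel to a coordinate axis.

**(A2)** $\mu$ is bounded. Near the interior point $z_0$ it has Hölder continuous second derivatives, and $\nabla\mu(z_0)\neq0$.

**(A3)** $\mathrm E\exp(c|\varepsilon_1|)<\infty$ for some $c>0$.

**(A4)** a) $N^{-1/2+c}\le\lambda=O(N^{-2/7})$ for some $c>0$.

b) $\eta_N=h/\delta\to\eta_*\in[0,\infty)$.

c) Either $m\ge N^c$ for some $c>0$, or the slope of $\nabla\mu(z_0)$ is irrational and not a Liouville number.

Tensor products of centered B-splines satisfy (A1) a). Let $k$ be the marginal density of $K$ in the direction of $\nabla\mu(z_0)$. By (A1) b), it is Lipschitz continuous. Condition (A4) a) implies

$$\lambda=O(r_N),\qquad\theta:=\delta/\ell=\big(\sigma/(\lambda\sqrt N)\big)^{2/3}\le N^{-c}.$$

Let $\hat\mu(z)=N^{-1}\sum_jK_h(z-z_j)f_j$ be the Priestley-Chao estimate and $\bar\mu=\mathrm E\hat\mu$. Away from the boundary, its weights sum to 1. A Taylor expansion and a Riemann sum for the first moment of $K$ give, near $z_0$,

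$$\bar\mu-\mu=O(N^{-1/2}+h^2)=O(N^{-c}r_N). \tag{20}$$

We use two standard facts. First, for every $t$, the level set $S_t=\{u>t\}$ minimizes

$$\lambda\operatorname{Per}(S)+\int_S(t-\hat\mu) \tag{21}$$

with respect to compactly supported changes in a fixed neighbourhood of $z_0$ (compare [2]). Second, a planar minimizer of (21) has an open representative whose boundary is a one-dimensional $C^1$-manifold (compare [12], Theorems 21.8 and 28.1). By the first variation, its unit tangent is Lipschitz continuous in arc length, with constant $\sup|t-\hat\mu|/\lambda$.

We define $u(z)$ as the essential upper limit of $u$ at $z$. Then $u$ is upper semicontinuous, and $u(z)>t$ implies $z\in\overline{S_t}$. We only prove upper bounds. Changing the signs of the data gives the corresponding lower bounds for the essential lower limit, so the choice of representative is immaterial.

We write $X\prec Y$ for $X\le(\log N)^CY$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-p})$ for every $p$. We repeatedly consider linear combinations of the $\varepsilon_j$ with polynomially bounded coefficients. By (A3), truncating the errors at $(\log N)^2$ and recentering them changes these sums w.o.p. by less than any power of $1/N$. By Hoeffding's inequality, we may therefore treat the sums as sub-Gaussian, with a variance parameter $\prec$ the sum of the squared coefficients.

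**Lemma 4** *In a fixed neighbourhood of $z_0$, we have w.o.p.*

*i) $|\hat\mu|\prec1$, and $|\int_S(\hat\mu-\bar\mu)|\prec N^{-1/2}\operatorname{Per}(S)$ for all sets $S$ of finite perimeter,*

*ii) $|u-\mu|\le C\ell$.*

**Proof:** i) The first bound follows from (A3). The function $\hat\mu-\bar\mu$ is the divergence of $V(z)=N^{-1}\sum_j\varepsilon_j(\Gamma*K_h)(z-z_j)$, where $\Gamma(z)=z/(2\pi|z|^2)$. As $|\Gamma*K_h(z)|\le C/(|z|+h)$, the squared coefficients sum to $O(N^{-1}\log N)$. Moreover, $V$ is Hölder continuous with a polynomially bounded constant. A union bound over a fine net gives $\sup|V|\prec N^{-1/2}$. Now apply the Gauss-Green formula.

ii) Suppose that $u(z)>t$ and that $t-\bar\mu\ge s>0$ on the disc with centre $z$ and radius $\ell$. Let $S(\rho)$ be the part of $S_t$ within distance $\rho$ of $z$, and let $\alpha(\rho)>0$ be its area. We compare $S_t$ with $S_t\setminus S(\rho)$ in (21) and use i). For almost all $\rho<\ell$, this gives

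$$\tfrac\lambda2\operatorname{Per}(S(\rho))+s\,\alpha(\rho)\le2\lambda\,\alpha'(\rho).$$

By the isoperimetric inequality, $\alpha'\ge c\sqrt\alpha$, so $\alpha(\ell/2)\ge c\ell^2$. From $\alpha'\ge s\alpha/(2\lambda)$ we then get $\pi\ell^2\ge c\ell^2e^{s\ell/(4\lambda)}$, that is, $s\le C\ell$. Since $\bar\mu\le\mu(z)+C\ell$ on the disc, ii) follows. ∎

From now on, $T=\log N$ and $H=N^{c_0}$. The constant $c_0>0$ is chosen so small that the fixed powers of $H$ below are absorbed by the negative powers of $N$ which they multiply.

A *frame* consists of a centre $z'=z_0+o(1)$ and an orthonormal basis $\mathbf e_1,\mathbf e_2$. It defines coordinates $(x,y)$ by

$$z=z'+\ell x\,\mathbf e_1+\delta y\,\mathbf e_2 .$$

Its *box* is the set $|x|\le T+1$, $|y|\le2H$. The counterpart of $W_\eta$ in a frame is

$$\Xi(\varphi)=\frac1{r_N}\int_{-T}^T\int_0^{\varphi(x)}(\hat\mu-\bar\mu)\,dy\,dx .$$

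**Lemma 5** *On the event of Lemma 4, the following holds for large $N$ and every frame. Suppose that $|t-\mu(z')|\le C\ell$ and that $S_t$ does not meet the part $y>H/2$ of the box.*

*i) In $[-T,T]\times(-H,2H)$, the set $S_t$ is the subgraph of a Lipschitz function $\varphi$ with values in $[-H,H/2]$ and $\theta|\varphi'|\le\theta^{1/5}$.*

*ii) Let $w\in C^2[-T,T]$ satisfy $w(\pm T)=H$ and, in the part $|x|\le T$ of the box,*

$$(t-\bar\mu)/r_N\ge y+w''(x)-w(x). \tag{22}$$

*Then, for every $\psi\in w+H_0^1$ with $\psi>-H$, the curve $\chi=\varphi\vee\psi$ satisfies*

$$\tfrac12\|\chi-w\|^2-\Xi(\chi)\le\tfrac12\|\psi-w\|^2-\Xi(\psi)+\theta^{2/5}\|\chi\|^2. \tag{23}$$

**Proof:** In a) and b), lengths and angles refer to the original coordinates. Put $L=\ell\theta^{1/2}$.

a) Within distance $CL$ of the box, $|t-\bar\mu|\prec\ell$. A set $S$ in a disc of radius $\rho$ has area at most $\rho\operatorname{Per}(S)/2$. For such discs with $\rho\le4L$, Lemma 4 i) gives

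$$\Big|\int_S(t-\hat\mu)\Big|\prec\theta^{1/2}\lambda\operatorname{Per}(S).$$

Removing the disc from $S_t$ shows that $S_t$ has perimeter at most $C\rho$ in it. Consequently, every set $S'$ which differs from $S_t$ only inside the disc satisfies

$$\operatorname{Per}(S_t)-\operatorname{Per}(S')\prec\theta^{1/2}\rho. \tag{24}$$

Consider an arc of $\partial S_t$ near the box, with length $s\le L$ and chord length $s'$. Add to $1_{S_t}$ the winding number of the closed curve formed by the arc and the chord, with the sign which cancels the jump across the arc. The result is integer-valued and has total variation at most $\operatorname{Per}(S_t)-s+s'$. By the coarea formula, the set $S'$ where it is at least 1 has no larger perimeter. So (24) gives $s-s'\prec\theta^{1/2}s$.

It follows that the chord of the arc and the chords of its two halves form angles $\prec\theta^{1/4}$. After $O(\log N)$ bisections we reach arcs of length at most $1/N$. By the curvature bound, their tangents turn by an angle $\prec1/(N\lambda)\le N^{-1/2}$. Summing over the bisections, the tangent varies by $\prec\theta^{1/4}$ along every such arc of length at most $L$. In particular, no closed boundary curve that short meets the box.

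b) Take a boundary point with $|x|\le T+\frac12$ and $-2H\le y\le H$. If its tangent formed an angle larger than $\theta^{1/5}/4$ with $\mathbf e_1$, the boundary would climb by $c\theta^{1/5}L>3H\delta$ within length $L$. It would then reach $y=H$ inside the box, which is impossible. So the boundary through this point is a graph with slope at most $\theta^{1/5}$ over a distance $L/2$ to either side.

Suppose that a vertical segment $\{x\}\times[-H,H]$, $|x|\le T$, contains two boundary points, and choose consecutive ones. Over a horizontal distance $10H\delta$ to either side, their graphs stay above $y=-2H$. No further boundary lies between them, since it would extend to a graph crossing the segment. Changing the membership of the region between the two graphs removes length at least $40H\delta$ and adds at most $6H\delta$. This contradicts (24).

Each such segment thus contains at most one boundary point. Let $\varphi(x)$ be its height, or $-H$ if there is none. This proves i).

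c) We compare $S_t$ with the set obtained by removing $\{\psi<y<\varphi\}$. Dividing (21) by $\lambda\ell\theta^2=r_N\ell\delta$, we get

$$\theta^{-2}\int\Big(\sqrt{1+\theta^2\chi'^2}-\sqrt{1+\theta^2\psi'^2}\Big)dx+\int\!\!\int_{\psi}^{\chi}\frac{t-\bar\mu}{r_N}\,dy\,dx\le\Xi(\chi)-\Xi(\psi).$$

Only the set where $\chi=\varphi>\psi$ contributes. There we use $s^2/2-s^4/8\le\sqrt{1+s^2}-1\le s^2/2$, part i) and (22). Since $\langle\chi-\psi,w\rangle=\int(\chi-\psi)(w-w'')$, we obtain (23). ∎

To use (23), we need a maximal inequality. A ball of radius $\Lambda\ge1$ in $H_0^1[-T,T]$ has metric entropy at most $CT\Lambda/d$ at scale $d$ in the supremum norm [1]. Let $X$ be a weakly continuous process on $\{\varphi\in w+H^1_0:\|\varphi-w\|\le\Lambda\}$. Suppose that its increments between curves at supremum distance $d$ are sub-Gaussian with variance parameter $\min(\nu d,N^Cd^2)$, where $\nu\ge N^{-C}$. In Dudley's chaining bound, each dyadic scale $d$ contributes at most $C(T\nu\Lambda)^{1/2}$, and the contributions decrease geometrically once $d$ is polynomially small. Hence

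$$\sup_{\|\varphi-w\|\le\Lambda}|X(\varphi)-X(w)|\le(\log N\Lambda)^C(\nu\Lambda)^{1/2}, \tag{25}$$

except with probability $\exp\{-(\log N\Lambda)^2\}$.

Write $\eta=\eta_N$. By (5), this applies to $W_\eta$ with $\nu=2T$. To apply it to $\Xi$, let $\tilde K$ be the probability density corresponding to $K_h$ in the coordinates of the frame. Then

$$\Xi(\varphi)-\Xi(\psi)=\frac1{\sigma\sqrt{N\ell\delta}}\sum_j\varepsilon_j\Phi(z_j),\qquad\Phi=\tilde K*(1_{y<\varphi}-1_{y<\psi}), \tag{26}$$

where both curves are extended by their common end values. We have $|\Phi|\le\min(1,Cd/\eta)$, and (A1) a) gives $(N\ell\delta)^{-1}\sum_j|\Phi(z_j)|\le\int|\varphi-\psi|$. So (25) applies with $\nu\prec1$. A union over dyadic $\Lambda$ shows that, for given $w$ and a given frame, w.o.p.

$$|\Xi(\varphi)-\Xi(w)|+|W_\eta(\varphi)-W_\eta(w)|\prec1+\|\varphi-w\|\quad\text{for all }\varphi\in w+H_0^1. \tag{27}$$

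In the situation of Lemma 5 ii), (23) and (27) give the implication

$$\|w\|\le CH,\quad\|\psi-w\|\prec1\qquad\Longrightarrow\qquad\sup|\chi-w|\le\|\chi-w\|\prec1. \tag{28}$$

In that case, the last term in (23) is at most $N^{-c}$. We first use this to improve Lemma 4 ii).

**Proposition 2** *In a fixed neighbourhood of $z_0$, we have w.o.p.*

$$|u(z)-\mu(z)|\le|z-z_0|^2+2H^{1/2}r_N .$$

**Proof:** Let $\mu^+(z)=\mu(z)+|z-z_0|^2$. Suppose that the maximum $s$ of $u-\mu^+$ on a small closed disc around $z_0$ exceeds $2H^{1/2}r_N$, and let it be attained at $z^*$. By Lemma 4 ii), $|z^*-z_0|^2\le C\ell$.

Let $z'$ be the point nearest to $z^*$ in a fixed net of mesh $N^{-2}$. We use the frame with centre $z'$ and with $\mathbf e_2$ pointing along $-\nabla\mu^+(z')$. There are polynomially many such frames, so the bound for $\Xi$ in (27) holds in all of them w.o.p., for the function $w$ below. Since $|\nabla\mu^+(z')|=a+O(\ell^{1/2})$ and $\ell^2=O(r_N)$, Taylor's formula gives

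$$\{\mu^+(z^*)-\mu^+(z)\}/r_N=y+O(T^2)\quad\text{in the box.}$$

Put $t=u(z^*)-r_N$. As $u\le\mu^++s$, the set $S_t$ meets the box only where $y\le CT^2$. By (20) and $\mu\le\mu^+$, we also have $(t-\bar\mu)/r_N\ge y+H^{1/2}$. Thus Lemma 5 applies with

$$\psi=w=-H^{1/2}+(H+H^{1/2})\cosh x/\cosh T .$$

By (28), $\varphi\le\chi\le-H^{1/2}/2$ on $[-1,1]$. But $z^*$ belongs to $\overline{S_t}$ and has coordinates $o(1)$, a contradiction. ∎

We now fix the frame with centre $z_0$ and $\mathbf e_2=-\nabla\mu(z_0)/a$, and replace the errors by white noise. For a window of one pixel, this is possible because the level lines average the errors over long, thin regions.

**Lemma 6** *On an enlarged probability space, there is a white noise $W$ in the coordinates $(x,y)$ such that, w.o.p., the oscillation of $\Xi-W_\eta$ on $\{\varphi:\varphi(\pm T)=H,\ \|\varphi\|\le H^2\}$ is at most $N^{-c}$.*

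**Proof:** a) We tile the plane by congruent half-open lattice parallelograms, called blocks. Each will contain $M^2$ grid points and have diameter at most $\rho\eta$ in the coordinates $(x,y)$, where $\theta+M^{-1}\le\rho\le N^{-c}$.

If $m\ge N^c$, squares with side $M=\lfloor\sqrt m\rfloor$ pixels will do. Otherwise, consider the continued fraction of the slope of $\mathbf e_1$. By (A4) c), its denominators satisfy $q_{i+1}\le q_i^C$ for large $i$. So there is a denominator $q$ with $N^c\le q\le\theta^{-1/2}$. This convergent and the preceding one form a basis of $\mathbb Z^2$ whose vectors have length $O(q)$ and $\mathbf e_2$-component $O(1/q)$. We multiply both vectors by $M=\lfloor\sqrt q\rfloor$. As $\eta\ge1/(n\delta)$, the resulting blocks extend by $O(Mq\theta\eta)$ in $x$ and by $O(M\eta/q)$ in $y$, as required.

For a block $\mathcal B$, put $U_{\mathcal B}=\sum_{z_j\in\mathcal B}\varepsilon_j/(\sigma M)$. By the strong approximation theorem of Komlós et al. [10], there is a standard normal $V_{\mathcal B}$ with

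$$\mathrm P(M|U_{\mathcal B}-V_{\mathcal B}|>C\log M+s)\le Ce^{-cs}.$$

We make these couplings independently for all blocks inside the image, and choose $W$ with $W(1_{\mathcal B})=|\mathcal B|^{1/2}V_{\mathcal B}$. Here $|\mathcal B|=M^2/(N\ell\delta)$.

b) Take two curves $\varphi,\psi$ with end values $H$ and norms at most $3H^2$, at supremum distance $d$. Let $\Phi$ be as in (26), let $J=J_\varphi-J_\psi$, and let $\bar J$ be the blockwise average of $J$. The increment of $\Xi-W_\eta$ equals

$$\frac1{\sigma\sqrt{N\ell\delta}}\sum_j\varepsilon_j(\Phi-\bar J)(z_j)+\sum_{\mathcal B}|\mathcal B|^{1/2}\bar J|_{\mathcal B}\,(U_{\mathcal B}-V_{\mathcal B})+W(\bar J-J). \tag{29}$$

These are the increments of three processes, to which we apply (25) separately. After truncation, the second term has variance parameter $\prec M^{-2}\min(d,d^2/\eta)$. Let $\Sigma$ be the sum of the variances of the first and the third term. As $|\Phi|,|J|\le Cd/\eta$, we have

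$$\Sigma\le CTd^2/\eta. \tag{30}$$

For a second bound, we treat each curve separately. Let $\Delta(x)$ be the oscillation of $\varphi$ on $[x-C\rho\eta,x+C\rho\eta]$. The density $\tilde K$ has $y$-marginal $k_\eta$ and is supported in $|x|\le C\theta\eta$, $|y|\le C\eta$. On the block containing $(x,y)$, all values of $\tilde K*1_{y<\varphi}$ and of $\bar k((\varphi-y)/\eta)$ therefore differ from $\bar k((\varphi(x)-y)/\eta)$ by at most

$$C\min\{1,\ \rho+\Delta(x)/\eta\}.$$

They do not differ at all unless $|y-\varphi(x)|\le C\eta+\Delta(x)$. The integral of the squared bound over this region, for $|x|\le T+1$, is at most

$$C\int\big(\rho^2\eta+\Delta(x)^2/\eta\big)dx\le C\rho^2\eta\Big(T+\int\varphi'^2\Big).$$

Each block contains exactly $N\ell\delta|\mathcal B|$ grid points. Jensen's inequality on each block thus gives $\Sigma\le C\rho^2\eta H^4$. The geometric mean of this bound and (30) is $\prec\rho H^2d$. By (25), with centre $w\equiv H$ and $\Lambda=2H^2$, the oscillation is $\prec\rho^{1/2}H^2\le N^{-c}$. ∎

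We can now prove our main result.

**Theorem 3.1** *Let (A1)-(A4) hold, and let $u$ minimize (2). Then, for $N\to\infty$,*

$$X_N=\frac{u(z_0)-\mu(z_0)-\lambda\kappa}{\sigma^{2/3}\,|\nabla\mu(z_0)|^{1/2}\,N^{-1/3}\,\lambda^{-1/6}}\ \to_d\ Z_{\eta_*},$$

*and all moments converge. If $h=o(r_N)$, in particular for the ROF estimate, the limit is the universal variable $Z_0$.*

**Proof:** a) Let $|b|\le3H^{1/2}$ and $t=\mu(z_0)+\lambda\kappa+br_N$. The number $\tilde\kappa=\lambda\kappa/r_N$ is bounded. The second derivative of $\mu$ at $z_0$ in the direction $\mathbf e_1$ is $a\kappa$. By (A2) and (20), there is $\epsilon_N=N^{-c}$ such that, in the box,

$$\big|(t-\bar\mu)/r_N-\{y+b+\tilde\kappa(1-x^2/2)\}\big|\le\epsilon_N .$$

Therefore (22) holds for

$$w(x)=\epsilon_N-b+\tilde\kappa x^2/2+H'\cosh x/\cosh T,$$

where $H'\in(0,2H)$ is determined by $w(\pm T)=H$. We have $\|w\|\le CH$, $w\ge-CH^{1/2}$ and $w(0)=-b+O(N^{-c})$. By Proposition 2, $S_t$ meets the box w.o.p. only where $y\le CH^{1/2}$. So Lemma 5 applies.

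b) Take $W$ from Lemma 6, and let $0<\tau\le1$. The curve $\psi=\varphi_{w+\tau g}$ minimizes $F_w(\varphi)-\tau\varphi(0)$. Comparing it with $w$ and using (27), we get $\|\psi-w\|\prec1$, and in particular $\psi>-H$. By (28), Lemma 6 applies to both $\psi$ and $\chi=\varphi\vee\psi$. It turns (23) into

$$F_w(\chi)\le F_w(\psi)+N^{-c}.$$

On the other hand, $F_w(\psi)-\tau\psi(0)\le F_w(\chi)-\tau\chi(0)$. Choosing $\tau=N^{-c/2}$, we obtain w.o.p.

$$\varphi(0)\le\chi(0)\le\psi(0)+N^{-c/2}.$$

If $X_N>b$, then $z_0\in\overline{S_t}$, so $\varphi(0)\ge0$. By shear invariance, $\psi(0)$ has the law of $Z_{\eta_N,T}+w(0)+\tau g(0)$. Hence, for every $p$ and uniformly in $|b|\le3H^{1/2}$,

$$\mathrm P(X_N>b)\le\mathrm P(Z_{\eta_N,T}\ge b-N^{-c})+O(N^{-p}). \tag{31}$$

c) Changing the signs of the data gives (31) for $-X_N$. By Theorem 2.1, $Z_{\eta_N,T}$ converges to $Z_{\eta_*}$, whose law is symmetric and has no atoms. The two bounds together prove convergence in distribution.

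By Proposition 2, $|X_N|\le3H^{1/2}$ w.o.p. Truncating $u$ in (2) shows that always $|u(z_0)|\le\max_j|f_j|$, so the exceptional event contributes $o(1)$ to every moment. By (31) and Lemma 1, each absolute moment of $X_N$ is therefore bounded. This gives uniform integrability of all powers. ∎

The proof uses neither the position of the grid relative to $z_0$ nor any smoothness of $\mu$ away from $z_0$. The image may have arbitrary edges elsewhere.

## 4 Applications

Convergence of moments gives the counterpart of the bias and variance expansions of [6]. Put $V_\eta=\mathrm EZ_\eta^2$, which is positive and finite by Theorem 2.1.

**Theorem 4.1** *Assume (A1)-(A4). Then*

*i) $\operatorname{bias}u(z_0)=\lambda\kappa+o(r_N)$ and $\operatorname{var}u(z_0)=V_{\eta_*}r_N^2\,(1+o(1))$.*

*ii) $\operatorname{mse}u(z_0)=\{\lambda^2\kappa^2+V_{\eta_*}\sigma^{4/3}aN^{-2/3}\lambda^{-1/3}\}(1+o(1))$.*

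*iii) Let $\kappa\ne0$ and $\eta_*=0$. Within the range (A4) a), the asymptotically optimal parameter and its error are*

$$\lambda=\Big(\frac{V_0\,\sigma^{4/3}a}{6\kappa^2}\Big)^{3/7}N^{-2/7},\qquad\operatorname{mse}u(z_0)\sim7\Big(\frac{V_0}6\Big)^{6/7}\sigma^{8/7}a^{6/7}|\kappa|^{2/7}N^{-4/7}.$$

**Proof:** Theorem 3.1 gives $\mathrm EX_N\to0$ and $\mathrm EX_N^2\to V_{\eta_*}$. This proves i), and ii) follows since $\lambda=O(r_N)$. The expression in braces is minimal when its second term equals six times its first term, which gives iii). ∎

Kernel estimates attain a mean-square error of order $N^{-2/3}$ at such points. Part iii) thus quantifies what the ROF estimate loses in smooth regions, for $\lambda$ in our range.

Finally, we construct confidence intervals. The first one uses the quantiles of $Z_0$, which are universal constants. The second one needs neither these quantiles nor estimates of $\sigma$ and $a$. It applies the convex hull method of Kuchibhotla et al. [11].

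**Theorem 4.2** *Assume (A1)-(A4) and $\lambda=o(N^{-2/7})$.*

*i) Let $\eta_*=0$, let $\hat\sigma$ and $\hat a$ be consistent estimates of $\sigma$ and $a$, and let $q$ be the $(1-\alpha/2)$-quantile of $Z_0$. Then the interval*

$$u(z_0)\pm q\,\hat\sigma^{2/3}\hat a^{1/2}N^{-1/3}\lambda^{-1/6}$$

*covers $\mu(z_0)$ with probability tending to $1-\alpha$.*

*ii) For a fixed integer $d$ dividing $n$, split the grid into $d^2$ subgrids of mesh $d/n$. Compute estimates $u^{(1)},\dots,u^{(J)}$ from $J$ different subgrids, each with parameters satisfying (A4) and $\lambda=o(N^{-2/7})$. Then*

$$\mathrm P\Big(\min_iu^{(i)}(z_0)\le\mu(z_0)\le\max_iu^{(i)}(z_0)\Big)\to1-2^{1-J}.$$

**Proof:** The assumption on $\lambda$ gives $\lambda\kappa=o(r_N)$. So i) follows from Theorem 3.1, Slutsky's theorem and the symmetry and continuity of the law of $Z_0$.

The estimates in ii) are independent. Their limit laws are symmetric without atoms, so each estimate lies above $\mu(z_0)$, and likewise below it, with probability tending to $\frac12$. The interval fails exactly when all $J$ estimates lie strictly on the same side. ∎
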